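# Global Nash convergence without synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an uncoupled randomized strategy under which mixed action profiles converge almost surely to a Nash equilibrium although the players share no clock. An adaptive adversary decides when each player may observe and revise, subject only to waking everyone infinitely often. If actions are observed, convergence holds in every finite game. This removes both synchronization and genericity from the main theorem of Germano and Lugosi [11]. If players see only their own payoffs, convergence holds in almost every game and in every two-player game. It extends to all finite games under an arbitrarily weak prescribed bound on clock drift along one-way influences. With three or more players, no strategy can dispense with such a restriction. However, players with distinct labels can reach an $\epsilon$-Nash equilibrium of every finite game, and stay there, with no bound on drift.

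**Keywords** Uncoupled dynamics; Asynchronous learning; Unknown games; Global convergence to Nash equilibria. *JEL Classification* C72, C73, D83.

## 1 Introduction

We show that players can learn an exact Nash equilibrium without any common notion of time. Each player is awake in some rounds and asleep in the others. A sleeping player keeps drawing actions from her current mixed action, but she observes nothing, cannot revise, and does not learn how long she has slept. The schedule of waking times may be chosen by an adversary who sees the entire past. It is *fair* if every player wakes infinitely often. A fair schedule may let one player take arbitrarily many steps between two steps of another.

Our starting point is the theorem of Germano and Lugosi [11]. By annealing and localizing the regret testing rule of Foster and Young [10], they obtained almost sure convergence of mixed actions to a Nash equilibrium in generic games. Their result holds under *standard monitoring*, where actions are observed, and in the *unknown game model*, where a player sees only her own actions and payoffs. Their players test and revise over common blocks of rounds, and they asked for strategies that need no such synchronization. The question is also recorded in the survey of Talebi [19].

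The procedure studied here replaces random search by an exchange of information. Each player stays close to the mixed action she intends to play and encodes a message in the difference. The codewords are algebraically independent, so they can be recovered from the distribution of a player's payoff, even if she knows neither her payoff function nor the number of players. A player refines her message only after those who influence her have caught up. The signals must vanish, and a slow player may misread a fast one. The main task is to show that these errors cannot sustain themselves.

Earlier positive results on asynchronous learning restrict the game, the timing, or the conclusion. The closest is that of Yongacoglu, Arslan, and Yüksel [20]. They allow unsynchronized revisions, with feedback in every round, and obtain equilibrium play with high probability in weakly acyclic stochastic games. They also indicate extensions to other regret testers. Coucheney, Gaujal, and Mertikopoulos [5] treat potential games in which players update at given mean rates, and Swenson, Kar, Xavier, and Leslie [18] treat asynchronous fictitious play. Héliou, Mertikopoulos, and Zhou [15] allow delayed payoffs under a diagonal concavity assumption. We know of no published result giving convergence to mixed equilibria of general games under every fair schedule.

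There are also negative results. Hart and Mas-Colell [14] identify limits of uncoupled strategies with bounded recall, and Babichenko [3] identifies limits of payoff-based convergence to pure equilibria. Jaggard, Schapira, and Wright [16] brought adversarial fair schedules to game dynamics. They show that a broad class of bounded-recall rules can fail to converge when there are several stable states, and they list mixed equilibria and uncoupled dynamics as open directions. Our impossibility result allows unbounded memory and uses games with a unique equilibrium.

Theorem 1 is the main result. It gives almost sure convergence to a single exact equilibrium in every finite game. Its only timing condition, beyond fairness, concerns a player who is influenced by someone she cannot influence in return, even indirectly. The condition is vacuous under standard monitoring, and it is vacuous for almost every unknown game. Proposition 1 removes it for two players. Theorem 2 removes it for all unknown games if the players have labels and an $\epsilon$-equilibrium suffices. Theorem 3 shows that it cannot be removed in general. Thus labelled players in the unknown game model can have any two of *exact equilibrium*, *every game*, and *every fair schedule*, but not all three.

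Several ingredients are borrowed. Lengthening tests with summable error probabilities are used in [11], and the view of uncoupled learning as communication is developed by Hart and Mansour [13]. Waiting for one's neighbors is the principle of Awerbuch's synchronizer [1], and recovery from errors is in the spirit of Dijkstra [8]. Separating signals by arithmetic independence is familiar from real interference alignment [17]. Lemma 3 uses identification in the limit, as in Cover [6] and Dembo and Peres [7]. The messages of Section 5 imitate path-vector routing [12].

Section 2 describes the model and defines coded play, and Section 3 states its basic properties. Sections 4 and 5 contain the convergence results, and Section 6 the impossibility result. The proofs are collected in Section 7.

## 2 Preliminary definitions

We write $N$ for both the set of players and their number. Player $i$ has actions $S_i=\{1,\dots,K_i\}$ and a payoff function $\gamma^i:S\to[0,1]$, where $S=\prod_i S_i$. We assume $K_i\ge2$, since players with one action can be deleted. The *signal* of player $i$ is $g^i(s)=(\gamma^i(s),s^{-i})$ under standard monitoring and $g^i(s)=\gamma^i(s)$ in the unknown game model.

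Each player has a private seed $\chi_i$. The seeds are independent and uniform on $[0,1]$. In round $t$, a set $W_t\subset N$ of players is awake, and every player draws an action $s^i_t$ from her mixed action $\sigma^i_t$. Each $i\in W_t$ then observes $(s^i_t,g^i(s_t))$. A *strategy* determines $\sigma^i_t$ measurably from $K_i$, $\chi_i$, and the undated list of the player's earlier observations.

Formally, play is adapted to a filtration $(\mathcal F_t)$ and the seeds are $\mathcal F_0$-measurable. Both $W_t$ and $\sigma_t$ are $\mathcal F_{t-1}$-measurable, and the conditional law of $s_t$ given $\mathcal F_{t-1}$ is $\bigotimes_i\sigma^i_t$. The *schedule* $(W_t)$ is otherwise arbitrary. The local clock of player $i$ is
$$n_i(t)=\#\{\tau\le t:i\in W_\tau\},$$
and the schedule is *fair* if $n_i(t)\to\infty$ for every $i$. The model of [11] is the case $W_t=N$ for all $t$.

For $j\ne i$, write $j\to i$ if $g^i$ depends on $s^j$. These links form the *influence graph*. The players in $I(i)=\{j:j\to i\}$ are the *sources* of $i$. Her *ancestors* are the players with a directed path to her, including herself. By a *component* we mean a strongly connected component. A link is *one-way* if it joins different components, and a game is *reciprocal* if it has no one-way link.

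A *message system* is a set of messages $m$, each equipped with a number of actions $K(m)\ge2$, a mixed action $y(m)$ on $\{1,\dots,K(m)\}$ called its *target*, a *tolerance* $\eta(m)>0$, and an integer *size* $|m|\ge1$. There must be finitely many messages of each size.

Introduce indeterminates $X_{m,a}$ for $a<K(m)$, and put $X_{m,K(m)}=1-\sum_{a<K(m)}X_{m,a}$. For $r\ge0$, let $\mathcal P_r$ be the finite set of polynomials
$$\sum_{(a_1,\dots,a_d)\in E}\ \prod_{k=1}^dX_{m_k,a_k},\qquad 0\le d\le r,\quad |m_k|\le r,\quad E\subset\prod_{k=1}^d\{1,\dots,K(m_k)\}.$$
The messages $m_k$ may repeat. Taking $d=0$ gives the constants $0$ and $1$.

We assign to each message a completely mixed action $x(m)$, its *codeword*, so that the numbers $x_a(m)$, over all $m$ and $a<K(m)$, are algebraically independent over $\mathbb Q$. Distinct members of $\mathcal P_r$ then have distinct values at $x$. Let $\delta_r>0$ be the smallest distance between these values. It is nonincreasing in $r$. We also require
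$$\|x(m)-y(m)\|_1\le\min\{\eta(m),\ \delta_{|m|-1}/4\}.\tag{1}$$
Such codewords can be chosen one coordinate at a time, in order of nondecreasing size. Indeed, $\delta_{|m|-1}$ depends only on smaller messages, and algebraic independence excludes only countably many values at each step.

Let $p_r$ be the smallest coordinate of a codeword of size at most $r$, or $1$ if there is none. Put $B_r=(r^2+1)^2$, choose an integer $L_r\ge1$ with
$$2B_r\exp(-L_r\delta_r^2p_r^2/32)\le2^{-r},$$
and set $T_r=\sum_{k=1}^rB_kL_k$. None of these objects depends on the game.

**Definition 1** CODED PLAY. *Player $i$ holds a message $m$ with $K(m)=K_i$ and plays $x(m)$. She divides her observations into consecutive readings, indexed by $r=1,2,\dots$, and may change her message only at the end of a reading. Reading $r$ consists of $B_r$ blocks of $L_r$ observations.*

*(a) In each block, for each action $a$ and signal $v$, she computes*
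$$\widehat Q_{a,v}=\frac{\#\{\text{observations in the block equal to }(a,v)\}}{L_r\,x_a(m)}.$$

*(b) She takes a polynomial $P_{a,v}\in\mathcal P_r$ whose value at $x$ is nearest to $\widehat Q_{a,v}$. The family $(P_{a,v})$ is the transcript of the block.*

*(c) If some transcript occurs in more than $r^2$ blocks, the reading returns the first such transcript. Otherwise it returns nothing.*

Throughout, ties are broken by fixed conventions. Only finitely many polynomials in a transcript are nonzero. A message is *heard* in a transcript if one of its indeterminates occurs in one of them.

## 3 Properties of coded play

Let $m_j(t)$ be the message held by player $j$ in round $t$. The *snapshot* of player $i$ in that round is the family
$$P^t_{a,v}=\sum_{b:\ g^i(a,b)=v}\ \prod_{j\in I(i)}X_{m_j(t),b_j},$$
where $b$ ranges over the action profiles of her sources. A reading is *correct* if it returns the snapshot of one of its rounds.

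Reading $r$ of player $i$ is *covered* if $N\le r$ and, from its first round to its last, two conditions hold: she and her sources hold messages of size at most $r$, and her sources change messages at most $r^2$ times in total.

**Lemma 1** *Under coded play and any schedule, almost surely all but finitely many completed covered readings are correct.*

The lemma says nothing about other readings, and a player cannot check whether a reading is covered. A further difficulty is that, when several sources hold the same message, cancellations may hide a source. The next lemma limits this effect.

**Lemma 2** *Consider a snapshot of player $i$.*

*(a) Every heard message is held by a source of $i$.*

*(b) Let $\emptyset\ne J\subset I(i)$. If each source outside $J$ holds a message that no other source holds, then the message of some member of $J$ is heard.*

*(c) If the sources hold distinct messages, all are heard. Substituting the vertex $b_j$ of the simplex for $X_{m_j(t)}$, for every source $j$, turns $P^t_{a,v}$ into $\mathbb I\{g^i(a,b)=v\}$.*

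Call a transcript *legible* if, for every $a$ and every assignment of vertices to the heard messages, exactly one $P_{a,v}$ equals $1$. Since a signal contains the payoff, a legible transcript defines a payoff table. In case (c), this is the player's true table.

We also need a way of selecting an equilibrium on which players agree even though they hear about different parts of the game. Fix a linearly ordered set of players, their action sets, and a directed graph $G$. Let $\Gamma_G$ be the cube of all families of tables with entries in $[0,1]$, where each player's table is indexed by her own action and those of her sources in $G$.

For $\gamma\in\Gamma_G$, define $\Phi_G(\gamma)$ one component at a time, in topological order. Given the mixed actions already selected, take the lexicographically least Nash equilibrium of the game induced on the component, with coordinates ordered by player and then by action. It exists because the equilibrium set is nonempty and compact.

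**Lemma 3** *The profile $\Phi_G(\gamma)$ is a Nash equilibrium of $\gamma$, and its $i$th coordinate is unchanged if the game is restricted to the ancestors of $i$. Moreover, there are maps $\Psi_{G,q}$ on $\Gamma_G$, with values in the range of $\Phi_G$, such that for all $\gamma,\gamma_q\in\Gamma_G$,*
$$\|\gamma_q-\gamma\|_\infty\le2^{-q}\ \text{ for all large }q\quad\Longrightarrow\quad\Psi_{G,q}(\gamma_q)\to\Phi_G(\gamma).$$

The map $\Phi_G$ is in general discontinuous. The second assertion is what makes genericity unnecessary.

Players describe games to one another by cards. A *card* gives its owner's name and number of actions, an increasing list of other names (her sources) with their numbers of actions, and a payoff table indexed by all these actions. A finite set of cards is *complete for a player* if the owners are distinct and both she and every listed source appear as owners, with the right numbers of actions. Such a set describes a graph $G$ and a game in $\Gamma_G$, with players ordered by name.

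## 4 Convergence to exact equilibria

A player's *$q$-name* consists of the first $q$ binary digits of her seed. A *$q$-card* is a card whose names have $q$ bits, with at most $q$ sources, at most $q$ actions per player, and entries that are multiples of $2^{-q}$. We call $q$ its *stamp*. There are finitely many $q$-cards.

A message of *level* $\ell\ge1$ consists of $\ell$, a name of $\ell$ bits, a number of actions $K$, a target whose coordinates are multiples of $1/\ell$, and a set of cards with stamps less than $\ell$. Its size is $\max\{\ell,K\}$ and its tolerance is $1/\ell$. This is a message system. The level of a player is that of her message.

**Definition 2** PACED EXCHANGE *with parameter $f:\mathbb N\to\mathbb N$ is the following form of coded play.*

*1. Initialization: The player has level $1$, her $1$-name, no cards, and her first action as target.*

*2. Loop: Suppose she ends reading $r$ at level $\ell$. She advances if $r\ge2\ell$, $r>f(T_\ell)$, and the reading returned a transcript in which every heard message has level at least $\ell$. Otherwise she keeps her message. To advance, she does the following.*

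*(a) If the transcript is legible, she writes down its payoff table with herself as owner and the heard names as sources. She cuts all names to $\ell$ bits and rounds payoffs down to multiples of $2^{-\ell}$. If the result is an $\ell$-card, she adds it to her cards.*

*(b) She adds all cards with stamp at most $\ell$ contained in heard messages.*

*(c) She finds the largest $q$ for which her $q$-cards are complete for her, under her $q$-name. She applies $\Psi_{G,q}$ to the game they describe and rounds her own coordinate to the nearest target allowed at level $\ell+1$. If there is no such $q$, her target is her first action.*

*(d) She adopts the message of level $\ell+1$ with this target, these cards, and her $(\ell+1)$-name.*

All players use the same strategy. They need no labels and no information about the game beyond their own numbers of actions.

**Theorem 1** *Fix any $f:\mathbb N\to\mathbb N$ and let all players use paced exchange with parameter $f$. Consider any finite game, either form of monitoring, and any schedule. Almost surely on the event that the schedule is fair and*
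$$n_j(t)\le f(n_i(t))\quad\text{for every one-way link }j\to i\text{ and all sufficiently large }t,\tag{2}$$
*the profiles $\sigma_t$ converge to a Nash equilibrium of the game.*

Under standard monitoring the influence graph is complete. In the unknown game model it is complete unless some $\gamma^i$ is independent of some $s^j$, which confines the game to a finite union of proper linear subspaces. Hence we have the following.

**Corollary 1** *Under every fair schedule, paced exchange converges almost surely to a Nash equilibrium*

*(a) in every finite game, under standard monitoring;*

*(b) in every reciprocal game, in the unknown game model. For given action sets, these games contain an open set of full Lebesgue measure.*

With two players, reciprocity is not needed.

**Proposition 1** *In the unknown game model, paced exchange converges almost surely to a Nash equilibrium in every finite two-player game under every fair schedule.*

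**Remark.** (THE DRIFT CONDITION). For $f(n)=n$, condition (2) includes synchronous play. Theorem 1 therefore gives the convergence guarantees of [11] in both monitoring models, with exact equilibria in all games. The choice $f(n)=n^2$ covers arbitrary starting dates and independent waking at unknown positive rates. Every countable family of functions is eventually dominated by one function, so a single $f$ even covers all computable fair schedules. The condition never restricts relative speeds along links inside a component, nor how slow a source may be.

**Remark.** (SCOPE). Like the theorem of [11], this is an existence result. The players share a codebook, the readings are extremely long, and we claim neither a useful rate nor behavioral realism. The decoding uses the fact that, as in [11], payoffs are deterministic functions of the action profile.

## 5 Approximate equilibria in all unknown games

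If an $\epsilon$-equilibrium suffices, the exchange can end, and an arbitrarily slow player has unlimited time to read the final messages. We assume in this section that the players have distinct positive integer labels, and we identify them with their labels. Each knows only her own.

Fix $\epsilon>0$ and enumerate the cards whose names are labels and whose payoffs are multiples of $\epsilon/2$. An *entry* is a pair $(\pi,c)$, where $\pi$ is a nonempty list of distinct labels and $c$ is such a card. Its *weight* is the sum of the labels in $\pi$ plus the index of $c$.

A message is a triple $(i,K,E)$, where $E$ is a finite set of entries whose lists end in $i$. Its size is the maximum of $i$, $K$, and the weights in $E$. Its tolerance is $\epsilon2^{-i}/4$. If the cards occurring in $E$ are complete for a player named $i$ with $K$ actions, the target is the $i$th coordinate of $\Phi_G$ at the game they describe. Otherwise the target is the first action.

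**Definition 3** BUDGETED EXCHANGE *is the following form of coded play.*

*1. Initialization: Player $i$ holds $(i,K_i,\emptyset)$.*

*2. Loop: She keeps her message unless reading $r$ returns a legible transcript whose heard messages have distinct labels, all different from $i$. In that case she does the following.*

*(a) She forms her card $c$ from the transcript, rounding payoffs down to multiples of $\epsilon/2$.*

*(b) She forms a proposed message. Its entries are $((i),c)$ and all $(\pi i,c')$ such that $(\pi,c')$ belongs to a heard message and $i\notin\pi$. Here $\pi i$ is $\pi$ followed by $i$.*

*(c) She adopts the proposal if it differs from her message, its size is at most $\sqrt r$, and her total number of changes, counting this one, is at most $\sqrt r$.*

No player waits for another here. The budget in (c) limits the disturbance that an incorrect reading can cause.

**Theorem 2** *Let players with distinct labels use budgeted exchange in the unknown game model. In every finite game and under every fair schedule, almost surely $\sigma_t$ is eventually constant, and its final value is an $\epsilon$-Nash equilibrium.*

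**Remark.** (LABELS). If labels are drawn independently and uniformly from $\{1,\dots,M\}$, the conclusion holds with probability at least $1-N^2/(2M)$. We do not know whether probability one is attainable without labels.

## 6 An impossibility result

One can neither drop condition (2) from Theorem 1 nor take $\epsilon=0$ in Theorem 2, whatever strategies are used.

**Theorem 3** *Consider the unknown game model with $N\ge3$ players and two actions each. Assign an arbitrary strategy to each player, allowing it to depend on $N$, her label, and her own payoff function. Then there are a game with a unique Nash equilibrium and a deterministic fair schedule under which $\sigma_t$ does not converge to that equilibrium, even in probability.*

Together with Proposition 1, this shows that exact equilibria of all unknown $N$-player games can be learned under all fair schedules if and only if $N\le2$.

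**Remark.** (THE OBSTRUCTION). A player who sees a stationary stream of payoffs may be facing a sleeping opponent, for whom she should wait. She may instead be facing fast opponents who have almost converged and are unaffected by her, in which case she should best reply. The proof shows that the second possibility forces a form of rationality in the sense of Bowling and Veloso [4], and that the adversary can then exploit the first.

## 7 Proofs

**Proof of Lemma 1.** Fix a player $i$ and one of the finitely many pairs $(a,v)$ that she can observe. Let $\tau_n$ be the round of her $n$th observation, and let $Q_t$ be the value of $P^t_{a,v}$ at $x$. If observation $n$ belongs to reading $r$, put
$$D_n=\frac{\mathbb I\{\text{observation }n\text{ equals }(a,v)\}}{\sigma^i_{\tau_n}(a)}-Q_{\tau_n}$$
when $\tau_n<\infty$ and $\sigma^i_{\tau_n}(a)\ge p_r$. Put $D_n=0$ otherwise.

Since $\{\tau_n=t\}\in\mathcal F_{t-1}$, the $D_n$ are martingale differences for $(\mathcal F_{\tau_n})$, and $|D_n|\le1/p_r$. By Azuma's inequality [2], their average over a given block has absolute value at least $\delta_r/4$ with probability at most $2\exp(-L_r\delta_r^2p_r^2/32)$. Apply a union bound and the Borel–Cantelli lemma. Almost surely, for all large $r$, every completed block of reading $r$ in which the reader's message has size at most $r$ satisfies
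$$\Big|\widehat Q_{a,v}-\frac1{L_r}\sum_{n\text{ in the block}}Q_{\tau_n}\Big|<\frac{\delta_r}4\quad\text{for all }a,v.\tag{3}$$
For pairs that cannot be observed, both terms vanish.

Consider a covered reading satisfying (3). Call a block *clean* if no source changes her message between its first and last rounds. In a clean block the snapshot is constant and its polynomials lie in $\mathcal P_r$. By (3), the transcript equals that snapshot.

At most $r^2$ blocks are not clean, so at least $B_r-r^2>r^2(r^2+1)$ are clean. The changes divide the reading into at most $r^2+1$ intervals with constant messages. One interval therefore contains more than $r^2$ clean blocks, and the reading returns a transcript. Any transcript occurring in more than $r^2$ blocks occurs in a clean one, so the reading is correct. □

**Proof of Lemma 2.** Part (a) is immediate. For (b), suppose that no message of a member of $J$ is heard. Fix $a$, $v$, and actions $b_k$ for the sources $k\notin J$. Substitute the vertex $b_k$ for $X_{m_k(t)}$. This is consistent and leaves the indeterminates of $J$ untouched, because no other source holds $m_k(t)$. The result is
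$$\sum_{b_J:\ g^i(a,b)=v}\ \prod_{j\in J}X_{m_j(t),b_j},$$
and by assumption it is constant. Evaluating at vertices shows that the constant is $0$ or $1$.

At the codewords, the products corresponding to all profiles $b_J$ are positive and sum to $1$. Thus the displayed sum runs over no profile or over all of them. Since $a$, $v$, and the $b_k$ were arbitrary, $g^i$ does not depend on the actions of $J$, a contradiction.

In (c), the first assertion is (b) for singletons, and the second follows by substitution. □

**Proof of Lemma 3.** A player's payoff involves only her own component and earlier ones, so she best replies at $\Phi_G(\gamma)$. Her coordinate is constructed using only the components of her ancestors. This proves the first assertion.

The graph of $\Phi_G$ is defined by a first-order formula over the ordered field of reals, so it is semi-algebraic by the Tarski–Seidenberg theorem. We use two standard facts [9, Chapters 3 and 4]. The domain of a semi-algebraic map has a finite semi-algebraic partition on each piece of which the map is continuous. For a nonempty semi-algebraic set $A$, one has $\dim\overline A=\dim A$ and $\dim(\overline A\setminus A)<\dim A$.

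Put $F_0=\Gamma_G$. Given a nonempty closed semi-algebraic set $F_k$, take such a partition for $\Phi_G|_{F_k}$. Let $F_{k+1}$ be the closure of the union of the sets $\overline A\setminus A$ over its pieces. Then $F_{k+1}\subset F_k$ has smaller dimension, so the sequence reaches the empty set. Each point of $F_k\setminus F_{k+1}$ has a neighborhood in $F_k$ contained in a single piece. Hence $\Phi_G|_{F_k}$ is continuous at that point.

Given $\gamma'$, take the largest $k$ for which $F_k$ has a point $\gamma''$ with $\|\gamma''-\gamma'\|_\infty\le2^{-q}$. Choose such a point and set $\Psi_{G,q}(\gamma')=\Phi_G(\gamma'')$.

Now let $\gamma\in F_k\setminus F_{k+1}$ and $\|\gamma_q-\gamma\|_\infty\le2^{-q}$. For large $q$, the closed set $F_{k+1}$ has no point within $2^{1-q}$ of $\gamma$. The index selected for $\gamma_q$ is then $k$, and the selected point lies in $F_k$ within $2^{1-q}$ of $\gamma$. Continuity of $\Phi_G|_{F_k}$ at $\gamma$ gives the result. □

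**Proof of Theorem 1.** Fix a realization in which the schedule is fair, (2) holds, the seeds are distinct, and the conclusion of Lemma 1 holds. The rest of the argument is deterministic. Choose $r_0\ge\max\{N,K_1,\dots,K_N\}$ so that the $r_0$-names are distinct, the inequalities (2) hold for $t\ge r_0$, and all covered readings of index at least $r_0$ are correct. Recall that levels never decrease.

*Step 1: two observations.*

(A) A reading of player $i$ with index $r\ge r_0$ is correct if, in its last round, every member of her component has level at most $r$.

Let $t$ be that round, so that $n_i(t)=T_r$ and $t\ge r_0$. A source $j$ outside the component satisfies $n_j(t)\le f(T_r)$. Leaving level $r$ requires more than $f(T_r)$ readings, so $j$ also has level at most $r$. Thus all relevant messages have size at most $r$, and the sources make at most $Nr\le r^2$ changes. The reading is covered, which proves (A).

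(B) If a player leaves a level $\ell\ge r_0$ after a correct reading, then in the round of the returned snapshot all her sources had level at least $\ell$ and held distinct messages.

A source of level at least $\ell$ holds a message that nobody else holds, since her name identifies her. If the set $J$ of sources below level $\ell$ were nonempty, Lemma 2(b) would give a heard message of level below $\ell$. This would prevent the advance, which proves (B).

*Step 2: only finitely many readings are incorrect.* Fix a component $C$ and a round $t$, and let $M$ be the largest level in $C$ in that round. We claim that
$$M\ge r_0+2N\quad\Longrightarrow\quad\text{every member of }C\text{ has level at least }M-N+1.\tag{4}$$
Suppose that $M\ge r_0+2N$ and that a member of $C$ has level greater than $\ell$, where $\ell\ge M-N$. She left level $\ell$ after a reading that ended before round $t$ and had index $r\ge2\ell\ge M$. This reading was correct by (A). By (B), all her sources have level at least $\ell$ in round $t$.

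It follows by induction on $d\le N-1$ that a member of $C$ with a path of length $d$ in $C$ to a player of level $M$ has level at least $M-d$. Strong connectivity gives (4).

During her reading $r$, a player has level at most $r/2+1$. By (4), the largest level in her component is then at most $\max\{r_0+2N,\ r/2+N\}$. This is at most $r$ for all large $r$, and (A) applies.

*Step 3: all levels tend to infinity.* Otherwise, among the players with bounded levels, take one whose final level $\ell$ is smallest. Eventually every player has level at least $\ell$. Her late readings are correct, so by Lemma 2(a) she hears no level below $\ell$. She advances once $r$ is large enough, a contradiction.

*Step 4: each player learns the game of her ancestors.* Choose $q_0\ge r_0$ larger than every level entered directly after an incorrect reading. A player entering level $\ell+1$ acquires only cards with stamps at most $\ell$. Hence cards with stamps at least $q_0$ are acquired only after correct readings.

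Fix $q\ge q_0$. By (B) and Lemma 2(c), each player writes her true $q$-card on leaving level $q$. That is, the card lists her actual sources and her actual payoffs, rounded down. Every other $q$-card she acquires is copied from a source. Thus all her $q$-cards are true cards of her ancestors.

Conversely, suppose that $j\to i$ and that $j$ holds a given $q$-card from some round on. At every sufficiently late advance, $i$ hears a message of $j$ containing it, again by (B) and Lemma 2(c). Cards are never discarded. By Step 3 and induction along paths, $i$ eventually holds exactly the true $q$-cards of her ancestors, and these form a complete set.

*Step 5: convergence.* By Step 4, the stamp $q$ used by player $i$ in Definition 2(c) tends to infinity. For $q\ge q_0$, the cards describe the game of her ancestors to within $2^{-q}$, on the true graph, with players ordered by their seeds. By Lemma 3, her target before rounding converges to $\Phi^i_G(\gamma)$, where $G$ is the full influence graph with that order. The rounding error and the tolerance in (1) vanish as her level grows. Therefore $\sigma_t\to\Phi_G(\gamma)$, which is a Nash equilibrium. □

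**Proof of Proposition 1.** By Corollary 1, we may assume that the only link is $j\to i$. Player $j$ faces a one-player game, so the preceding proof applies to her. Her level tends to infinity and her targets converge. In a one-player game $\Phi$, and hence $\Psi$, takes only vertex values. Her target is therefore eventually a fixed vertex $b=\Phi^j_G(\gamma)$.

Consider reading $r$ of player $i$, with $r$ large. Whenever the level of $j$ exceeds $r$, her mixed action is within $\delta_r/4$ of $b$, by (1). The values of the snapshot are then within $\delta_r/4$ of the constants
$$P^\infty_{a,v}=\mathbb I\{g^i(a,b)=v\}.$$
Treat all levels above $r$ as a single state of $j$. By (3), a block spent in this state has total error less than $\delta_r/2$, so its transcript is $P^\infty$. Player $j$ changes state at most $r$ times. The counting argument of Lemma 1 shows that every late reading of $i$ returns either a snapshot or $P^\infty$. In particular, the level of $i$ tends to infinity.

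For large $q$, player $i$ writes either her true $q$-card or the $q$-card of the one-player game $\gamma^i(\cdot,b)$. The only other $q$-card she can acquire is the true card of $j$. If she writes the second kind infinitely often, she has complete sets with arbitrarily large stamps. Otherwise all her late advances follow snapshots, and she obtains such sets as in Step 4. Complete sets with large stamps remain complete, so the stamp she uses tends to infinity.

These sets approximate one of three games: the true game, her one-player game, or the two one-player games side by side. In each, $\Phi$ assigns her the lexicographically least best reply to $b$. By Lemma 3 and (1), her mixed action converges to that reply. □

**Proof of Theorem 2.** Fix a fair realization satisfying Lemma 1, and choose $r_0\ge N$ so that covered readings of index at least $r_0$ are correct. Let $c_i$ be the true rounded card of player $i$.

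For $U\subset N\setminus\{i\}$, let $E_i^U$ be the set of entries of her message whose lists avoid $U$. Different players always hold different messages, so Lemma 2(c) applies. After a correct reading, her proposal satisfies
$$E_i^U=\{((i),c_i)\}\ \cup\bigcup_{j\in I(i)\setminus U}\big\{(\pi i,c):(\pi,c)\in E_j^{U\cup\{i\}}\big\},\tag{5}$$
where the right side is evaluated in the round of the snapshot.

Fix a round $t$. Let $Z_t$ be the maximum of the total number of changes made before round $t$ and the largest size of a message held up to round $t$. Put $z=\max\{r_0,Z_t\}$. A reading that ends before round $t$ and has index at least $z$ is covered, hence correct.

Call a change made before round $t$ *bad* if the reading that produced it was incorrect. That reading has index less than $z$. By the budget, a bad change produces a message of size at most $\sqrt z$ and is among the first $\sqrt z$ changes of its player. Below, $A_1$ and $A_2$ depend only on the game, the labels, and $\epsilon$.

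We first bound sizes. Tracing an entry back through correct readings leads either to some $((j),c_j)$ or to an entry of a message adopted in a bad change. Along the way, only distinct labels of actual players are appended. All sizes up to round $t$ are therefore at most $A_1+\sqrt z$.

We next bound changes. Let $D(i,U)$ count the changes of $E_i^U$ before round $t$. If $k>\sqrt z+1$, the $(k-1)$st and $k$th changes of player $i$ both follow correct readings. If the $k$th alters $E_i^U$, then by (5) some $E_j^{U\cup\{i\}}$ changed between the two snapshots. These time intervals are disjoint for different $k$. Thus
$$D(i,U)\le\sqrt z+1+\sum_{j\in I(i)\setminus U}D(j,U\cup\{i\}).$$
The sum is empty when $U=N\setminus\{i\}$. Downward induction on $|U|$ gives $\sum_iD(i,\emptyset)\le A_2(1+\sqrt z)$.

Combining the two bounds,
$$Z_t\le(A_1+A_2+1)\big(1+\sqrt{\max\{r_0,Z_t\}}\big)\quad\text{for all }t.$$
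Hence $Z_t$ is bounded and the messages are eventually constant. All late readings are then correct, and each player repeatedly forms the same proposal. Her budget tends to infinity, so this proposal must equal her message.

The final messages therefore satisfy (5). By downward induction on $|U|$, the set $E_i^U$ consists exactly of the pairs $(\pi,c_j)$ for which $\pi$ is a simple path from $j$ to $i$ avoiding $U$. In particular, player $i$ holds exactly the cards of her ancestors. By Lemma 3, the final targets form the equilibrium $y=\Phi_G(\tilde\gamma)$ of the rounded game $\tilde\gamma$.

Since $0\le\gamma^i-\tilde\gamma^i\le\epsilon/2$, no deviation from $y$ gains more than $\epsilon/2$ in $\gamma$. The labels are distinct, so by (1) the final profile $\sigma$ satisfies $\sum_i\|\sigma^i-y^i\|_1\le\epsilon/4$. Replacing $y$ by $\sigma$ changes each deviation gain by at most $\epsilon/2$. Thus $\sigma$ is an $\epsilon$-Nash equilibrium. □

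**Proof of Theorem 3.** Suppose that the strategies give convergence in probability in every game with a unique equilibrium, under every deterministic fair schedule. Write the actions as $0,1$ and identify a mixed action with the probability of $1$. For $\theta\in(0,1)$, put
$$u_\theta(a,b)=(1-\theta)ab+\theta(1-a)(1-b),\qquad w(a,b)=\mathbb I\{a\ne b\}.$$
We use two families of games:
$$\begin{array}{llll}
A_\theta:&\gamma^1=u_\theta(s^1,s^2),&\gamma^2=w(s^2,s^1),&\gamma^3=s^3;\\
B_{\theta,p}:&\gamma^1=u_\theta(s^1,s^2),&\gamma^2=w(s^2,s^3),&\gamma^3=u_p(s^3,s^2).
\end{array}$$
Here $p\in(0,1)\setminus\{\theta\}$, and any further player $i$ has payoff $s^i$. Each game has a unique equilibrium. Its first three coordinates are $(1/2,\theta,1)$ in $A_\theta$ and $(\mathbb I\{p>\theta\},p,1/2)$ in $B_{\theta,p}$. For fixed $\theta$, player 1 uses the same strategy in all these games, and her observation is equivalent to the pair $(s^1,s^2)$.

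The strategy $\varphi(\chi_2,h')$ of player 2 in $A_\theta$ does not depend on $\theta$. She has countably many possible observation lists $h'$, and for each of them the law of $\varphi(\chi_2,h')$ has at most countably many atoms. Fix a $\theta$ that is none of these atoms. Then in $A_\theta$, almost surely, $\sigma^2_t\ne\theta$ for all $t$. Write $H=[1/4,3/4]$.

*Step 1: player 1 leaves $H$ against a stationary opponent.* Fix $p\in(0,1)\setminus\{\theta\}$. Let $Y_n$ be her mixed action after $n$ observations when the opposing actions are independent Bernoulli$(p)$ variables. We claim that
$$\mathbb P\{Y_n\in H\}\to0.\tag{6}$$

In $B_{\theta,p}$, keep all players other than 1 always awake. Generate $s^2_t=\mathbb I\{V_t\le\sigma^2_t\}$ from independent uniform variables $V_t$. The process of players 2 and 3 does not depend on player 1 or on her waking times, and by assumption $\sigma^2_t\to p$ in probability.

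Given $\alpha>0$, choose deterministic rounds $t_1<t_2<\cdots$ with $\sum_n\mathbb E|\sigma^2_{t_n}-p|\le\alpha$. Wake player 1 exactly in these rounds. With probability at least $1-\alpha$, all the opposing actions she observes coincide with the independent variables $\mathbb I\{V_{t_n}\le p\}$. The schedule is fair, so her mixed action converges in probability to $0$ or $1$. Hence $\limsup_n\mathbb P\{Y_n\in H\}\le\alpha$, which proves (6).

We need this conclusion after an arbitrary finite list $h$ of observations. Let $\lambda(\chi,h)$ be the product of the probabilities that her strategy, with seed $\chi$, assigns to her successive actions in $h$. Let $R_n(\chi,h,p)$ be the probability that her mixed action lies in $H$ when $h$ is followed by $n$ observations against Bernoulli$(p)$ actions. In the experiment defining $Y_n$, the conditional probability of $h$ given the seed is $\lambda(\chi,h)$ times a positive number depending only on $h$ and $p$. Thus (6) implies
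$$\int_0^1\lambda(\chi,h)R_n(\chi,h,p)\,d\chi\to0\quad\text{for all }h\text{ and all }p\in(0,1)\setminus\{\theta\}.\tag{7}$$

*Step 2: a sleeping opponent has the same effect.* In $A_\theta$, fix any deterministic schedule for the first $t$ rounds, and wake only player 1 in the next $n$ rounds. Given the seeds, the probability that players 1 and 2 have lists $h,h'$ after round $t$ is at most $\lambda(\chi_1,h)$. Therefore
$$\mathbb P\{\sigma^1_{t+n+1}\in H,\ \sigma^2_{t+1}\notin\{0,1,\theta\}\}
\le\sum_{h,h'}\int_{\{\chi':\,\varphi(\chi',h')\notin\{0,1,\theta\}\}}\int_0^1\lambda(\chi,h)R_n(\chi,h,\varphi(\chi',h'))\,d\chi\,d\chi'.$$
The sum has finitely many terms, and it tends to zero by (7) and dominated convergence. By the choice of $\theta$,
$$\limsup_{n\to\infty}\mathbb P\{\sigma^1_{t+n+1}\in H\}\le\mathbb P\{\sigma^2_{t+1}\in\{0,1\}\}.\tag{8}$$

*Step 3: the schedule.* We build a schedule for $A_\theta$ by alternating two extensions. First, append one or more rounds with everyone awake, until the right side of (8) is below $1/4$. This is possible because waking everyone forever would give a fair schedule, under which $\sigma^2_t\to\theta$ in probability. Second, append rounds with only player 1 awake, until her mixed action lies in $H$ with probability below $1/2$. This is possible by (8).

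Later extensions do not affect the law of earlier play. The resulting schedule is deterministic and fair, and $\mathbb P\{\sigma^1_t\in H\}<1/2$ for infinitely many $t$. Hence $\sigma^1_t$ does not converge in probability to its equilibrium value $1/2$, a contradiction. □

## References

[1] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32:804–823, 1985.

[2] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[3] Y. Babichenko. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*, 76:1–14, 2012.

[4] M. Bowling and M. Veloso. Multiagent learning using a variable learning rate. *Artificial Intelligence*, 136:215–250, 2002.

[5] P. Coucheney, B. Gaujal, and P. Mertikopoulos. Penalty-regulated dynamics and robust learning procedures in games. *Mathematics of Operations Research*, 40:611–633, 2015.

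[6] T.M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1:862–871, 1973.

[7] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22:106–117, 1994.

[8] E.W. Dijkstra. Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, 17:643–644, 1974.

[9] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[10] D.P. Foster and H.P. Young. Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1:341–367, 2006.

[11] F. Germano and G. Lugosi. Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, 60:135–154, 2007.

[12] T.G. Griffin, F.B. Shepherd, and G. Wilfong. The stable paths problem and interdomain routing. *IEEE/ACM Transactions on Networking*, 10:232–243, 2002.

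[13] S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 69:107–126, 2010.

[14] S. Hart and A. Mas-Colell. Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior*, 57:286–303, 2006.

[15] A. Héliou, P. Mertikopoulos, and Z. Zhou. Gradient-free online learning in games with delayed rewards. arXiv:2006.10911, 2020.

[16] A.D. Jaggard, M. Schapira, and R.N. Wright. Distributed computing with adaptive heuristics. In *Innovations in Computer Science*, 2011. arXiv:0910.1585.

[17] A.S. Motahari, S. Oveis-Gharan, M.A. Maddah-Ali, and A.K. Khandani. Real interference alignment: exploiting the potential of single antenna systems. *IEEE Transactions on Information Theory*, 60:4799–4810, 2014.

[18] B. Swenson, S. Kar, J. Xavier, and D.S. Leslie. Robustness properties in fictitious-play-type algorithms. arXiv:1609.08830, 2016.

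[19] M.S. Talebi. Uncoupled learning rules for seeking equilibria in repeated plays: an overview. arXiv:1310.5660, 2013.

[20] B. Yongacoglu, G. Arslan, and S. Yüksel. Unsynchronized decentralized Q-learning: two timescale analysis by persistence. arXiv:2308.03239, 2023.
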